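# The Exact Step-Size Threshold for Learning Poisson Intensities with Pseudo Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates the intensity of a Poisson process by multiplicative updates that need no projection. Its existing guarantees rest on smoothness and coercivity conditions that fail on the cone of positive functions, and they do not say whether any step size works from every initialization. We answer this question exactly. For a kernel $K$, the rule $\eta\|Kx^*\|_\infty\le r$ makes the full-batch algorithm converge for every intensity $x^*$ and every initialization if and only if $K$ is pointwise nonnegative and $r\le2$. For $r<2$ we give an explicit $\mathcal O(1/k)$ bound on the last iterate, and a counterpart for minibatches. The curvature at the optimum cannot replace $\|Kx^*\|_\infty$: at an arbitrarily small fraction of the locally stable step size, the algorithm can fail on an open set of initializations. The analysis also proves global stability of the symmetrizable Ricker competition model, for any number of species, up to the optimal growth rate $2$.

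## 1. Introduction

Poisson processes are the basic model for events that occur independently in time or space, and fitting one means learning a positive function. Given $n$ sample paths on $[0,1]$ with pooled arrival times $t_1,\dots,t_N$, the likelihood leads to the problem

$$\min_{x>0}\ \int_0^1x(t)\,\mathrm dt-\frac1n\sum_{i=1}^N\log x(t_i).\tag{1}$$

The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as (PMD), proposed the update $x\leftarrow x\exp\{-\eta g\}$, where the pseudo-gradient $g$ is the residual smoothed by a kernel $K$. The iterates stay positive and continuous at no extra cost. The method was developed further by Yang et al. (2019) and Chakraborty et al. (2022).

To run it, one has to choose (i) a kernel and (ii) a step size, without knowing how far the initialization is from the truth. Existing theory does not settle either choice. The rates in (PMD) assume that the objective is smooth in $\mathcal L_2$ and that the pseudo-gradient is uniformly aligned with the true gradient. The first property fails near $x=0$. The second cannot hold on the whole cone, because the kernel operator is compact.

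Related tools meet similar obstacles. The update is also entropic mirror descent on a quadratic function, but a nonzero quadratic is not relatively smooth (Bauschke et al., 2017) with respect to the entropy on an unbounded cone. Burger et al. (2020) assume an inequality of this type and verify it for fixed total mass. Malitsky & Posch (2025) avoid it by using adaptive step sizes.

The same recursion has a longer history in ecology. On a finite domain it is the Ricker competition model (May, 1974) with symmetric interactions. Convergence up to growth rate $2$ is classical for one species, and was proved for two species by Baigent et al. (2023). For more species, the results known to us require small growth rates or weak interactions (see, e.g., Balreira et al., 2017; Gyllenberg et al., 2019). The sharp condition for global convergence has thus been missing in both fields.

### 1.1. Our Contribution

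We determine this condition, for every kernel and on every compact domain.

- **The threshold.** With a nonnegative kernel, the algorithm converges from every initialization when $\eta\|Kx^*\|_\infty\le2$. The constant $2$ cannot be increased for any kernel. If the kernel takes a negative value anywhere, every step size diverges from some initializations (Theorem 2).
- **Rates.** Below the threshold we obtain $\mathcal O(1/k)$ bounds with no smoothness, boundedness or alignment assumption on the iterates. The intensity may vanish (Theorems 4 and 5).
- **Failure of local analysis.** No multiple of the locally stable step size, however small, guarantees global convergence. This holds even for nonnegative kernels and well-conditioned problems (Theorem 6).
- **Other models.** The threshold carries over to least squares with nonnegative features, including Hawkes processes, and to the Ricker model in every dimension (Theorem 7 and Corollary 8).

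Our Lyapunov function is the quadratic that MacArthur (1970) introduced in continuous time and that Baigent et al. (2023) used for two species. We combine it with the separable majorization familiar from Lee & Seung (2001). The new observation is that, for the exponential update, this majorization loses nothing in the step size.

## 2. Preliminaries on Poisson Processes

Let $\Omega$ be a compact metric space with a finite Borel measure $\mathrm dt$ of full support. The main examples are $[0,1]^d$ and a finite set of bins with counting measure. Write $\langle x,y\rangle=\int xy\,\mathrm dt$, and let $\mathcal C_+$ be the set of strictly positive continuous functions on $\Omega$. For a finite nonnegative measure $\mu$, define

$$f(x)=\int x\,\mathrm dt-\int\log x\,\mathrm d\mu,\qquad f^*=\inf_{x\in\mathcal C_+}f(x).\tag{2}$$

The choice $\mu=n^{-1}\sum_i\delta_{t_i}$ gives (1). The choice $\mathrm d\mu=x^*\mathrm dt$, with $x^*\ge0$ continuous, gives the negative expected log-likelihood of a Poisson process with intensity $x^*$. In that case

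$$f(x)-f^*=\mathrm{KL}(x^*|x):=\int\Big(x^*\log\frac{x^*}{x}-x^*+x\Big)\mathrm dt .$$

**Assumption 1 (Kernel).** $K$ is continuous, symmetric and positive semidefinite, and $K(t,t)>0$ for all $t$.

Let $\kappa=\max_tK(t,t)$, so that $|K|\le\kappa$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. We write $K\mu=\int K(\cdot,t)\,\mathrm d\mu(t)$ and identify a function $x$ with the measure $x\,\mathrm dt$. The squared kernel distance from $x$ to $\mu$ is

$$V(x)=\|Kx-K\mu\|_{\mathcal H}^2 .$$

For $x^*\in\mathcal C_+$, let $\lambda(x^*)$ be the largest eigenvalue of the operator $\phi\mapsto K(x^*\phi)$, which is compact and self-adjoint on $\mathcal L_2(x^*\mathrm dt)$. This is the curvature of $f$ at the optimum. Linearization predicts stability up to the step size $2/\lambda(x^*)$.

## 3. Pseudo Mirror Descent with a Constant Step Size

Algorithm 1 is the method of (PMD). In its *exact* version, $\mu_k=\mu$ at every step, which covers both the expected likelihood and a full batch of data. In its *sampled* version, $\mu_k$ is the average of the counting measures of $m$ fresh sample paths. We mean the exact version unless we say otherwise.

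**Algorithm 1** Pseudo Mirror Descent

1. Input: kernel $K$, step size $\eta>0$, initialization $x^{(0)}\in\mathcal C_+$.
2. For $k=0,1,\dots$, set $x^{(k+1)}=x^{(k)}\exp\{-\eta(Kx^{(k)}-K\mu_k)\}$.

Every iterate has the form $x^{(0)}e^h$ with $h\in\mathcal H$. We therefore call the pair $(\mu,\eta)$ *globally convergent* if

$$\lim_{k\to\infty}f(x^{(k)})=\inf_{h\in\mathcal H}f(x^{(0)}e^h)\quad\text{for every }x^{(0)}\in\mathcal C_+ .$$

The infimum may be $-\infty$. It equals $f^*$ whenever $\mathcal H$ is dense in the continuous functions, as it is for Gaussian and Matérn kernels.

### 3.1. A Descent Inequality

The objective $f$ need not decrease along the iterates. We show that $V$ does, under one further condition.

**Assumption 2 (Nonnegativity).** $K(s,t)\ge0$ for all $s,t$.

For later use, we allow any continuous function $b$ in place of $K\mu$:

$$x^{(k+1)}=x^{(k)}e^{-v_k},\qquad v_k=\eta(Kx^{(k)}-b).\tag{3}$$

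Let $U(x)=\langle x,Kx\rangle-2\langle b,x\rangle$. When $b=K\mu$, it differs from $V$ by a constant. We abbreviate $f(x^{(k)})$, $U(x^{(k)})$, $V(x^{(k)})$ to $f_k$, $U_k$, $V_k$. The second-order error of step $k$ is

$$\delta_k=\int x^{(k)}\big(e^{-v_k}-1+v_k\big)\,\mathrm dt\ \ge0 .$$

**Lemma 1.** *Let $K$ be continuous, symmetric and nonnegative, with positive diagonal. It need not be positive semidefinite. Suppose $\eta b\le r$ pointwise, where $0\le r\le2$. Then, from every initialization,*

$$\eta(U_k-U_{k+1})\ \ge\ \int x^{(k)}(1-e^{-v_k})^2\Big(v_k\coth\frac{v_k}2-r\Big)\mathrm dt\ \ge\ 0.\tag{4}$$

*The masses $\int x^{(k)}$ are bounded and $\sum_k\delta_k^2<\infty$. If $r<2$, then also*

$$\delta_k\le c\,\eta(U_k-U_{k+1}),\qquad c=\frac2{2-r}.\tag{5}$$

The proof is in Appendix A. The threshold $2$ is the minimum of $v\coth(v/2)$.

### 3.2. Asymptotic Convergence

**Theorem 2.** *Suppose Assumption 1 holds, and let $r>0$. All pairs $(\mu,\eta)$ with $\eta\|K\mu\|_\infty\le r$ are globally convergent if and only if $K\ge0$ and $r\le2$. More precisely:*

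*(i) If $K\ge0$ and $\eta\|K\mu\|_\infty\le2$, then $(\mu,\eta)$ is globally convergent.*

*(ii) If $K\ge0$, $\mu=x^*\in\mathcal C_+$ and $\eta\lambda(x^*)>2$, then Algorithm 1 has an orbit of period two, and $(\mu,\eta)$ is not globally convergent. Moreover, $\sup_{x^*}\lambda(x^*)/\|Kx^*\|_\infty=1$.*

*(iii) If $K$ takes a negative value, then for every $\mu$ and every $\eta>0$ we have $f(x^{(k)})\to+\infty$ on a nonempty open set of initializations. For any $p<1$, the sampled version diverges with probability at least $p$ from such a set.*

**Remark 3.** *(a) For Gaussian kernels, the rule in (i) is close to optimal for each individual intensity. On $\Omega\subset\mathbb R^d$ we have $\|Kx^*\|_\infty\le2^{d/2}\lambda(x^*)$ at every bandwidth. On $[0,1]$, the algorithm thus converges globally when $\eta\|Kx^*\|_\infty\le2$ and has a cycle when $\eta\|Kx^*\|_\infty>2\sqrt2$.*

*(b) If $K\ge0$, the masses stay bounded for every $\eta>0$. If also $f^*>-\infty$, the averages $\bar x^{(k)}=k^{-1}\sum_{j<k}x^{(j)}$ satisfy $V(\bar x^{(k)})=\mathcal O(1/k)$, even above the threshold. This is a version of the averaging property of Hofbauer et al. (1987).*

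Theorem 2 and the remark are proved in Appendix B. For problem (1), $K\mu$ is the kernel-smoothed sample, so the threshold can be computed from the data before the first step.

### 3.3. Non-asymptotic Convergence Analysis

In this subsection, $r=\eta\|K\mu\|_\infty<2$, $c=2/(2-r)$, and $F_0=f_0+c\eta V_0$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. For every $x^{(0)}\in\mathcal C_+$, $h\in\mathcal H$ and $k\ge0$,*

$$f(x^{(k)})-f(x^{(0)}e^h)\le\frac{\|h\|_{\mathcal H}^2/(2\eta)+(c+\frac12)\big(F_0-f(x^{(0)}e^h)\big)}{k+c+\frac12}.$$

*In particular, if $\mu=x^*$ and $\log(x^*/x^{(0)})\in\mathcal H$, then $f(x^{(k)})-f^*=\mathcal O(1/k)$.*

The same range of step sizes is available with sampling.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let $\mu=x^*$ be continuous and nonnegative. Run the sampled version with batch size $m\ge400\,c\eta\kappa$. For every $x^{(0)}\in\mathcal C_+$, $h\in\mathcal H$ and $k\ge1$,*

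$$\mathbb E f(\bar x^{(k)})-f^*\le2\big(f(x^{(0)}e^h)-f^*\big)+\frac{\|h\|_{\mathcal H}^2/\eta+F_0-f^*}{k}+\frac{401\,c\eta\kappa\|x^*\|_1}{m}.$$

Neither the step size, nor the batch size, nor the noise term depends on the initialization. Both theorems are proved in Appendix C.

### 3.4. Local Stability Is Not Enough

Theorem 2 places the critical step size of a given problem between $2/\|Kx^*\|_\infty$ and $2/\lambda(x^*)$. One might expect the second value to be correct, at least up to a constant. It is not.

**Theorem 6.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$, one can find a finite set $\Omega$, a nonnegative and strictly positive definite kernel $K$, and an intensity $x^*>0$ with the following properties.*

*(i) All eigenvalues of $\phi\mapsto K(x^*\phi)$ lie in $[\varepsilon/3,2\varepsilon]$. In particular, $x^*$ is locally attracting for $\eta=1$.*

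*(ii) $\|Kx^*\|_\infty\le C\log(2/\varepsilon)$.*

*(iii) For $\eta=1$, there is a nonempty open set of initializations on which $\inf_kf(x^{(k)})>f^*$.*

Here local analysis allows steps of order $1/\varepsilon$. Yet the algorithm fails within a logarithmic factor of the step that Theorem 2 guarantees.

The example, given in Appendix D, is a ring of alternating fast and slow bins. An overshoot in a fast bin suppresses the adjacent slow bin. This releases the next fast bin, which overshoots five steps later. The resulting wave circles the ring forever.

## 4. Applications

### 4.1. Least Squares and Hawkes Processes

Suppose an intensity is modeled as $\sum_jx_j\phi_j(t)$, with weights $x_j\ge0$ and nonnegative features $\phi_j$ that may depend on past events. Linear multivariate Hawkes processes with a histogram basis are of this form (Hansen et al., 2015). The least-squares contrast is $U$, with $K_{ij}=\int\phi_i\phi_j\,\mathrm dt\ge0$ and $b_j=\int\phi_j\,\mathrm dN$. Here $b$ need not equal $K\mu$ for any $\mu\ge0$, and the minimizer may lie on the boundary of the cone.

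**Theorem 7.** *Suppose Assumptions 1 and 2 hold, $b$ is continuous, and $\eta b\le r$ with $0\le r\le2$. From every initialization, the iterates (3) satisfy $U_k\downarrow\inf_{\mathcal C_+}U$. If $r<2$, then for every continuous $p\ge0$,*

$$U_k-U(p)\le\frac{2\,\mathrm{KL}(p|x^{(0)})/\eta+2c\,(U_0-U(p))}{k+2c},\qquad c=\frac2{2-r}.$$

### 4.2. The Ricker Competition Model

The Ricker model for $n$ competing species is the map

$$x_i\mapsto x_i\exp\Big(r_i-\sum_ja_{ij}x_j\Big),\qquad a_{ij}\ge0,\quad a_{ii}>0.$$

It is *symmetrizable* if $d_ia_{ij}=d_ja_{ji}$ for some $d_i>0$. This includes every two-species model with $a_{12},a_{21}>0$, as well as the resource-competition models of MacArthur (1970).

**Corollary 8.** *Consider a symmetrizable Ricker model with $\max_ir_i\le2$.*

*(i) If the matrix $(d_ia_{ij})$ is positive definite, all positive orbits converge to the same fixed point. In particular, a positive fixed point whose Jacobian has spectral radius less than $1$ attracts every positive orbit.*

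*(ii) Without definiteness, every orbit converges to a fixed point, provided that $\max_ir_i<2$ or that there are finitely many fixed points.*

Theorem 7 and Corollary 8 are proved in Appendix E. The bound $2$ is optimal already for one species. Elaydi & Luís (2011) asked whether local stability implies global stability for two species. Theorem 6 shows that, without a bound on the growth rates, the answer for many species is negative even with symmetric interactions.

## 5. Conclusion

We characterized the kernels and step-size rules for which pseudo mirror descent learns every Poisson intensity from every initialization. The kernel must be nonnegative, and the largest valid rule of the form $\eta\|Kx^*\|_\infty\le r$ has $r=2$. Below this threshold, one descent inequality gives explicit rates for the exact and sampled algorithms.

Two questions remain. Our counterexample uses a specially built kernel, so we do not know whether local stability suffices for the Gaussian kernel on an interval. We also leave open the convergence of Ricker orbits when $\max_ir_i=2$ and the fixed points form a continuum.

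## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Baigent, S., Hou, Z., Elaydi, S., Balreira, E. C., and Luís, R. A global picture for the planar Ricker map: convergence to fixed points and identification of the stable/unstable manifolds. *Journal of Difference Equations and Applications*, 29, 2023.

Balreira, E. C., Elaydi, S., and Luís, R. Global stability of higher dimensional monotone maps. *Journal of Difference Equations and Applications*, 23, 2017.

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

Burger, M., Resmerita, E., and Benning, M. An entropic Landweber method for linear ill-posed problems. *Inverse Problems*, 36, 2020.

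Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. *IEEE Transactions on Signal Processing*, 70, 2022.

Elaydi, S. and Luís, R. Open problems in some competition models. *Journal of Difference Equations and Applications*, 17, 2011.

Gyllenberg, M., Jiang, J., and Niu, L. A note on global stability of three-dimensional Ricker models. *Journal of Difference Equations and Applications*, 25, 2019.

Hansen, N. R., Reynaud-Bouret, P., and Rivoirard, V. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 21(1):83–143, 2015.

Hofbauer, J., Hutson, V., and Jansen, W. Coexistence for systems governed by difference equations of Lotka–Volterra type. *Journal of Mathematical Biology*, 25:553–570, 1987.

Lee, D. D. and Seung, H. S. Algorithms for non-negative matrix factorization. In *Advances in Neural Information Processing Systems 13*, 2001.

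MacArthur, R. Species packing and competitive equilibrium for many species. *Theoretical Population Biology*, 1(1):1–11, 1970.

Malitsky, Y. and Posch, A. Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. Preprint, 2025.

May, R. M. Biological populations with nonoverlapping generations: stable points, stable cycles, and chaos. *Science*, 186:645–647, 1974.

(PMD) Learning Poisson intensities with pseudo mirror descent. Manuscript.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. In *Advances in Neural Information Processing Systems 32*, pp. 14144–14154, 2019.

# Appendix

## A. Proof of Lemma 1

Let $x\in\mathcal C_+$ and let $w$ be continuous. Since $K$ is symmetric and nonnegative, the inequality $2w(s)w(t)\le w(s)^2+w(t)^2$ gives $\langle xw,K(xw)\rangle\le\int xw^2\,Kx$. Hence

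$$\eta\big(U(xw)-U(x)\big)\le\int x\big[\eta Kx\,(w^2-1)-2\eta b\,(w-1)\big].\tag{6}$$

Take $v=\eta(Kx-b)$ and $w=e^{-v}$. Substituting $\eta Kx=\eta b+v$, the bracket becomes

$$\eta b(1-w)^2-v(1-w^2)\le-\varphi_r(v),\tag{7}$$

where

$$\varphi_r(v)=v(1-e^{-2v})-r(1-e^{-v})^2=(1-e^{-v})^2\Big(v\coth\frac v2-r\Big).$$

Since $v\coth(v/2)\ge2$, with equality only in the limit $v=0$, this proves (4).

The same inequality gives $\varphi_r(v)\ge(1-r/2)\,v(1-e^{-2v})$. For every real $v$ we also have

$$e^{-v}-1+v\le v(1-e^{-v})\le v(1-e^{-2v}).$$

Therefore, for $r<2$,

$$e^{-v}-1+v\le c\,\varphi_r(v),\tag{8}$$

and (5) follows.

By compactness, $\Omega$ has a Borel partition $\Omega_1,\dots,\Omega_J$ such that $K\ge\kappa_0>0$ on each $\Omega_j\times\Omega_j$. Thus $\langle x,Kx\rangle\ge\kappa_0(\int x)^2/J$. It follows that $U$ is bounded below and that its sublevel sets have bounded mass. By (4), both $\int x^{(k)}$ and $\|v_k\|_\infty$ are bounded in $k$.

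The function $\varphi_2$ is positive away from $0$, and $\varphi_2(v)\sim v^4/6$ at $0$. On any bounded interval we thus have $(e^{-v}-1+v)^2\le C\varphi_2(v)$ for some $C$. By the Cauchy–Schwarz inequality,

$$\delta_k^2\le C\int x^{(k)}\cdot\int x^{(k)}\varphi_2(v_k)\le C'(U_k-U_{k+1}),$$

which is summable. ∎

## B. Proof of Theorem 2 and its Remark

The equivalence follows from parts (i)–(iii).

### B.1. Proving convergence

By (2),

$$f_{k+1}-f_k=\int x^{(k)}(e^{-v_k}-1)\,\mathrm dt+\int v_k\,\mathrm d\mu=\delta_k-\eta V_k.\tag{9}$$

Let $h_k=\log(x^{(k)}/x^{(0)})\in\mathcal H$. Fix $h\in\mathcal H$, and put $\bar f=f(x^{(0)}e^h)$ and $W_k=\|h_k-h\|_{\mathcal H}^2$. The inequality $e^y\ge1+y$ and the reproducing property give

$$f_k-\bar f\le\langle h_k-h,\ Kx^{(k)}-K\mu\rangle_{\mathcal H}.$$

Expanding $W_{k+1}$, we obtain

$$f_k-\bar f\le\frac{W_k-W_{k+1}}{2\eta}+\frac\eta2V_k.\tag{10}$$

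Adding (9) yields

$$f_{k+1}-\bar f\le\frac{W_k-W_{k+1}}{2\eta}+\delta_k.\tag{11}$$

We pass to the last iterate by the suffix-averaging argument of Shamir & Zhang (2013). Fix $k\ge1$, and let $A_j$ be the mean of $f_{j+1},\dots,f_k$. Summing (11) gives

$$A_0\le\bar f+\frac{\|h\|_{\mathcal H}^2}{2\eta k}+\frac1k\sum_{i<k}\delta_i .$$

Summing (11) from index $j$, with $h_j$ in place of $h$, gives $A_j\le f_j+(k-j)^{-1}\sum_{i=j}^{k-1}\delta_i$. Since $(k-j+1)A_{j-1}=f_j+(k-j)A_j$, we get

$$A_j\le A_{j-1}+\frac1{(k-j)(k-j+1)}\sum_{i=j}^{k-1}\delta_i,\qquad1\le j<k.$$

We sum over $j$ and use $A_{k-1}=f_k$ to find

$$f_k\le\bar f+\frac{\|h\|_{\mathcal H}^2}{2\eta k}+\sum_{i<k}\frac{\delta_i}{k-i}.$$

By Lemma 1, the last term is a convolution of two square-summable sequences. It tends to $0$, as one sees by splitting the sum at $i=k/2$ and applying Cauchy–Schwarz to each part. Hence $\limsup_kf_k\le f(x^{(0)}e^h)$ for every $h\in\mathcal H$. Since $f_k=f(x^{(0)}e^{h_k})$, part (i) follows. ∎

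### B.2. Proving the existence of cycles

Write $\lambda=\lambda(x^*)$. As $K\ge0$, taking absolute values does not decrease the Rayleigh quotient. So $\lambda$ has an eigenfunction $\phi\ge0$, which is continuous because $\phi=K(x^*\phi)/\lambda$.

The map $Tu=\tanh(\eta K(x^*u)/2)$ preserves order. If $\eta\lambda>2$, then $T(\epsilon\phi)\ge\epsilon\phi$ for small $\epsilon>0$. The iterates $T^j(\epsilon\phi)$ therefore increase to a nonzero function $u$ with $u=Tu$. This function is continuous, satisfies $0\le u<1$, and solves

$$\eta K(x^*u)=\log\frac{1+u}{1-u}.$$

Algorithm 1 thus exchanges $x^*(1+u)$ and $x^*(1-u)$. At each of these points $x$, the derivative of $h\mapsto f(xe^h)$ at $h=0$ is $\pm K(x^*u)\ne0$. So neither point attains the infimum.

Evaluating the eigenvalue equation at a maximum of $\phi$ gives $\lambda\le\|Kx^*\|_\infty$. Now let $x^*$ be a probability density concentrating at a point $t_0$ with $K(t_0,t_0)=\kappa$. The constant test function gives $\lambda\ge\langle x^*,Kx^*\rangle\to\kappa$, while $\|Kx^*\|_\infty\le\kappa$. This proves (ii). ∎

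### B.3. Proving divergence

After rescaling $x$, we may assume that $\Omega$ has measure $1$. Suppose $\|K\mu_k\|_\infty\le2^kB$ for all $k$. In the exact version this holds with $B=\|K\mu\|_\infty$. In the sampled version, Markov's inequality shows that it fails with probability at most $2\kappa\mu(\Omega)/B$, and we take $B$ large.

Since $K$ is negative somewhere, there are probability densities $p_{-1},p_0\in\mathcal C_+$ and a number $a>0$ such that $-\langle p_0,Kp_{-1}\rangle>2a$. Start from $x^{(0)}=M_0p_0$, and write $x^{(k)}=M_kp_k$ with $\int p_k=1$. Define

$$a_k=-\langle p_k,Kp_{k-1}\rangle,\qquad Z_k=\|\log x^{(k)}\|_\infty+2^k\eta B,\qquad Z_{-1}=\|\log p_{-1}\|_\infty .$$

Then $|\log x^{(k+1)}+\eta M_kKp_k|\le Z_k$ and $0\le\int p_j\log p_j\le2Z_j$.

By Jensen's inequality, $\log M_{k+1}\ge\int p\log(x^{(k+1)}/p)$ for every positive probability density $p$, with equality at $p=p_{k+1}$. Taking $p=p_{k+1}$ and $p=p_{k-1}$ gives

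$$\eta M_ka_{k+1}+Z_k\ \ge\ \log M_{k+1}\ \ge\ \eta M_ka_k-Z_k-2Z_{k-1}.\tag{12}$$

We claim that, for large $M_0$ and all $k\ge0$,

$$M_k\ge4^kM_0,\qquad Z_k+Z_{k-1}\le\sqrt{M_k},\qquad a_k\ge(1+2^{-k})a.$$

The claim holds at $k=0$, because $Z_0=\log M_0+\mathcal O(1)$. If it holds at $k$, then (12) gives

$$a_{k+1}\ge a_k-\frac{2^{1-k}}{\eta\sqrt{M_0}},\qquad M_{k+1}\ge\exp\big(\eta aM_k-2\sqrt{M_k}\big).$$

The update rule also gives $Z_{k+1}+Z_k\le(2+\eta\kappa+2\eta B)M_k$. These three bounds imply the claim at $k+1$, once $M_0$ exceeds a constant that depends only on $\eta,a,\kappa,B$.

Hence $f_k\ge M_k-\mu(\Omega)\sqrt{M_k}\to\infty$. For large $M_0$, the requirements on $M_0$, $Z_0$ and $a_0$ hold strictly, so they persist under small uniform perturbations of $x^{(0)}$. This proves (iii). ∎

### B.4. Proving the remark

(a) Let $K(s,t)=\exp(-|s-t|^2/2\sigma^2)$. For $t\in\mathbb R^d$, put $\phi=K(t,\cdot)$ and $I(t)=\int\phi^2x^*$. Cauchy–Schwarz in the kernel space on $\mathbb R^d$ gives

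$$I(t)^2=\big(K(x^*\phi)(t)\big)^2\le\langle x^*\phi,K(x^*\phi)\rangle\le\lambda(x^*)I(t).$$

So $I\le\lambda(x^*)$. The Gaussian kernel is $2^{d/2}$ times the convolution of its pointwise square with the normal density of covariance $\sigma^2I_d/2$. Therefore $Kx^*\le2^{d/2}\sup I\le2^{d/2}\lambda(x^*)$.

(b) Use the partition from Appendix A, and let $m_j=\int_{\Omega_j}x^{(k)}$. Then

$$\int x^{(k+1)}\le e^{\eta\|K\mu\|_\infty}\sum_jm_je^{-\eta\kappa_0m_j}\le\frac{Je^{\eta\|K\mu\|_\infty}}{e\eta\kappa_0}.$$

Thus $\bar V=\sup_kV_k$ is finite. Summing (10) with $h=0$ gives $\|h_k\|_{\mathcal H}^2\le k\big(2\eta(f_0-f^*)+\eta^2\bar V\big)$. The claim follows because $h_k=-\eta k(K\bar x^{(k)}-K\mu)$. ∎

## C. Proof of Theorems 4 and 5

Let $F(x)=f(x)+c\eta V(x)$ and $F_k=F(x^{(k)})$.

### C.1. Proving Theorem 4

By (5) and (9), $F_{k+1}\le F_k-\eta V_k$. Add $c\eta V_j$ to both sides of (10) at index $j$, and sum over $j<k$:

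$$k(F_k-\bar f)\le\frac{\|h\|_{\mathcal H}^2}{2\eta}+\Big(c+\frac12\Big)\eta\sum_{j<k}V_j\le\frac{\|h\|_{\mathcal H}^2}{2\eta}+\Big(c+\frac12\Big)(F_0-F_k).$$

Write $F_0-F_k=(F_0-\bar f)-(F_k-\bar f)$, rearrange, and use $f_k\le F_k$. ∎

### C.2. Proving Theorem 5

Let $\vartheta=\eta\kappa/m$, so that $400c\vartheta\le1$, and note that $c\ge1$. Condition on the past, and write $x=x^{(k)}$. The next iterate is $xwe^\zeta$, where

$$w=e^{-\eta(Kx-K\mu)},\qquad\zeta=\eta(K\mu_k-K\mu).$$

Let $q(y)=e^y-1-y$. For $j=1,2$, the exponential formula for Poisson processes gives

$$0\le\log\mathbb E_ke^{j\zeta(t)}=m\int q\Big(\frac{j\eta K(t,s)}m\Big)x^*(s)\,\mathrm ds\le j^2\vartheta\,\eta K\mu(t)\le2j^2\vartheta,$$

where we used $q(y)\le y^2$ on $[0,1]$. Hence $1\le\mathbb E_ke^{j\zeta}\le1+4j^2\vartheta$. We also have $w\le e^2$ and $\eta Kx\cdot w^2\le e^3/2$.

Since $\mathbb E_k\zeta=0$, identity (9) gives

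$$\mathbb E_kf_{k+1}\le f_k+\delta_k-\eta V_k+4e^2\vartheta\int x,$$

where $\delta_k$ is the error of the exact step from $x$. Next, apply (6) with the factor $we^\zeta$ and take expectations. Using $b=K\mu\ge0$, (7) and (8), we get

$$c\eta\,(\mathbb E_kV_{k+1}-V_k)\le-\delta_k+8e^3c\vartheta\int x.$$

Let $D_k=f_k-f^*$. The inequality $2\log y\le y$ implies $\int x\le2D_k+2\|x^*\|_1$. Since $4e^2+8e^3<200$, adding the last two displays gives

$$\mathbb E_kF_{k+1}\le F_k-\eta V_k+400c\vartheta\,(D_k+\|x^*\|_1).$$

By induction, all the expectations involved are finite. Summing, and using $F_k\ge f^*$, we obtain

$$\eta\sum_{j<k}\mathbb EV_j\le F_0-f^*+\sum_{j<k}\mathbb ED_j+400ck\vartheta\|x^*\|_1.\tag{13}$$

Finally, $\mathbb E_k\|K\mu_k-K\mu\|_{\mathcal H}^2=m^{-1}\int K(t,t)x^*(t)\,\mathrm dt\le\kappa\|x^*\|_1/m$. The derivation of (10) therefore gives

$$2\sum_{j<k}\mathbb ED_j\le2k(\bar f-f^*)+\frac{\|h\|_{\mathcal H}^2}\eta+\eta\sum_{j<k}\mathbb EV_j+k\vartheta\|x^*\|_1.$$

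Insert (13), divide by $k$, and use the convexity of $f$. ∎

## D. Proof of Theorem 6

Notation in this appendix is local, and all constants in $\mathcal O(\cdot)$ are absolute.

### D.1. The example

Let $R=C_0\log(2/\varepsilon)$, and set

$$u=e^{-R},\qquad\alpha=u^{1/2},\qquad\rho=u^{5/4},\qquad\theta=Ru^{1/4}/\varepsilon .$$

By taking $C_0$ large, we make $\theta$ as small as we wish, uniformly in $\varepsilon$. For $\gamma\in[\varepsilon/2,\varepsilon]$, put

$$\beta=R-\gamma,\qquad\nu=\frac{\alpha\beta}\varepsilon\le\theta,\qquad Y=u+1+\frac{u^{-1}+\alpha\beta}e,\qquad n=\frac{(1-4\nu)Y}{5\gamma}.$$

The number $n$ is continuous in $\gamma$, is of order $1/(\varepsilon u)$, and varies by a factor close to $2$. We fix $\gamma$ so that $n$ is an integer.

The domain consists of fast bins $A_i$ and slow bins $B_i$, for $i\in\mathbb Z/n\mathbb Z$, with counting measure. The nonzero entries of the symmetric kernel are

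$$K(A_i,A_i)=1,\qquad K(B_i,B_i)=\varepsilon\alpha/\beta,\qquad K(A_i,B_i)=K(A_i,B_{i+1})=\alpha .$$

Let $y^*=\gamma/(1-4\nu)$, and define

$$x^*(A_i)=y^*,\qquad x^*(B_i)=\frac\beta\alpha\Big(1-\frac{2\alpha y^*}\varepsilon\Big).$$

Then $Kx^*(A_i)=\gamma+2\beta\le2R$ and $Kx^*(B_i)=\varepsilon$. This gives (ii).

After its diagonal is normalized, $K$ is the identity plus $\sqrt\nu$ times the adjacency matrix of a cycle. Hence

$$(1-2\sqrt\nu)\operatorname{diag}K\preceq K\preceq(1+2\sqrt\nu)\operatorname{diag}K .$$

The products $K(t,t)x^*(t)$ equal $\gamma(1+\mathcal O(\theta))$ or $\varepsilon(1+\mathcal O(\theta))$. This gives strict positive definiteness and (i).

Write $x(A_i)=y_i$ and $x(B_i)=(\beta/\alpha)e^{-a_i}$. With $\eta=1$, one step of Algorithm 1 reads

$$\begin{aligned}\log y_i^+&=\log y_i+\gamma-y_i+\beta(1-e^{-a_i})+\beta(1-e^{-a_{i+1}}),\\ a_i^+&=\psi(a_i)+\alpha(y_{i-1}+y_i),\end{aligned}\tag{14}$$

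where $\psi(a)=a-\varepsilon(1-e^{-a})$. On $[0,\infty)$, the function $\psi$ is increasing and satisfies $\max(0,a-1)\le\psi(a)\le a$.

The quantities $Q_i=\log y_i+(\beta/\varepsilon)(a_i+a_{i+1})$ satisfy the exact recursion

$$Q_i^+=Q_i+\gamma-y_i+\nu(y_{i-1}+2y_i+y_{i+1}).\tag{15}$$

If all the $a_i$ are nonnegative, they remain so, and then $y_i\le e^{Q_i}$.

### D.2. A trapping region

Define $\ell_{n-1}=3\alpha Y$ and $\ell_{i-1}=\psi(\ell_i)+u^{13/4}$. Since $u^{13/4}\le\varepsilon u^3/4$, we have

$$\ell_{i-1}\le\ell_i-\frac\varepsilon4\min(\ell_i,1)\quad\text{whenever }\ell_i\ge u^3 .$$

The sequence therefore falls below $u^3$ within $\mathcal O(u^{-1/2}/\varepsilon)$ steps, and it stays there because $\psi$ is increasing. As $n$ is of order $1/(\varepsilon u)$, we conclude that $\ell_1,\ell_2\le u^3$.

Let $Q^\circ=-3R+u-\beta(1-e^{-\alpha})$, and define the reference values

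$$\bar Q_0=Q^\circ+\nu Y,\qquad\bar Q_i=Q^\circ-5\gamma i\quad(1\le i\le n-2),\qquad\bar Q_{n-1}=Q^\circ-5\gamma(n-1)-\nu Y.$$

Put $e_i=Q_i-\bar Q_i$ and $\xi=\log y_0+3R-u$. Let $\mathcal B$ be the set of states such that

$$\begin{gathered}|\xi|\le\rho,\qquad|e_0-\xi|\le\rho/8,\qquad|e_{n-1}|\le\rho/4,\\ |e_i|\le\rho/2+(n-i)u^{5/2}\quad(1\le i\le n-2),\qquad0\le a_i\le\ell_i\quad(1\le i\le n-1).\end{gathered}$$

Note that $nu^{5/2}=\mathcal O(\theta\rho)$. The $2n$ constrained quantities form an affine coordinate system for $\log x$. So $\mathcal B$ is a box with nonempty interior.

We show that five steps of (14), followed by the relabeling $i\mapsto i-1$, map $\mathcal B$ into itself.

### D.3. Following five steps

Start in $\mathcal B$ at time $t=0$. The definition of $Q_0$ gives

$$(\beta/\varepsilon)(a_0+a_1)=\nu Y-\beta(1-e^{-\alpha})+e_0-\xi .$$

Thus $a_0(0)=\alpha Y+\mathcal O(1)$, which is positive and of order $u^{-1/2}$. Since $\psi(a)\ge a-1$, we have $\beta e^{-a_0(t)}=\mathcal O(u^3)$ for $t\le4$.

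For $i\ne0$ we have $Q_i(0)\le-3R+1$. For $t\le4$, as long as $y_0\le2$ at all earlier times, (15) gives

$$y_i(t)=\mathcal O(u^3)\quad\text{for all }i\ne0.\tag{16}$$

At these times, (14) gives

$$\begin{aligned}\log y_0(t+1)&=\log y_0(t)+R-y_0(t)+\beta(1-e^{-a_1(t)})+\mathcal O(u^3),\\ a_1(t+1)&=\alpha y_0(t)+\mathcal O\big(a_1(t)+\alpha u^3\big).\end{aligned}$$

Applying these relations in turn yields the following values.

| $t$ | $\log y_0(t)$ | $a_1(t)$ |
|---|---|---|
| 0 | $-3R+u+\xi$ | $\mathcal O(u^3)$ |
| 1 | $-2R+u+\xi+\mathcal O(Ru^3)$ | $\mathcal O(u^3)$ |
| 2 | $-R+u+\xi+\mathcal O(u^2)$ | $\mathcal O(\alpha u^2)$ |
| 3 | $\xi+\mathcal O(u^2)$ | $\alpha u+\mathcal O(\alpha u^2)$ |
| 4 | $R-1+\alpha\beta u+\mathcal O(Ru^{5/2})$ | $\alpha+\mathcal O(\alpha u)$ |

In the last row we used $\log y-y=-1+\mathcal O(\log^2y)$ near $y=1$, together with $\rho^2=u^{5/2}$. This is what keeps the wave stable: to first order, the height of the overshoot does not depend on $\xi$.

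The table shows that $y_0(t)\le2$ for $t\le3$, so (16) holds for all $t\le4$. In particular, $a_2(t)=\mathcal O(u^3)$ at these times. Exponentiating and summing the values of $\log y_0$, and using $Ru^{3/2}\le\theta\rho$, we obtain

$$\sum_{t=0}^4y_0(t)=Y+\xi+\mathcal O(\theta\rho).\tag{17}$$

Next, $\log y_1(0)=Q^\circ-5\gamma+e_1+\mathcal O(Ru^3/\varepsilon)$. By (14) and the table, five steps add $5\gamma+\beta(1-e^{-\alpha})+\mathcal O(R\alpha u)$ to this value. Hence

$$\log y_1(5)=-3R+u+e_1+\mathcal O(\theta\rho).\tag{18}$$

Now sum (15) over the five steps. Using (16), (17) and $5\gamma n=(1-4\nu)Y$, we get

$$\begin{aligned}Q_1(5)&=\bar Q_0+e_1+\mathcal O(\theta\rho),\\ Q_0(5)&=\bar Q_{n-1}+(e_0-\xi)+\mathcal O(\theta\rho),\\ Q_{n-1}(5)&=\bar Q_{n-2}+e_{n-1}+\mathcal O(\theta\rho),\\ Q_i(5)&=\bar Q_{i-1}+e_i+\mathcal O(u^3)\qquad(2\le i\le n-2).\end{aligned}\tag{19}$$

### D.4. Closing the argument

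Let primes denote the coordinates at time $5$, after relabeling. For small $\theta$, (18) and (19) give

$$\begin{gathered}|\xi'|\le\rho/2+\mathcal O(\theta\rho)\le\rho,\qquad|e_0'-\xi'|=\mathcal O(\theta\rho)\le\rho/8,\\ |e_{n-1}'|\le\rho/8+\mathcal O(\theta\rho)\le\rho/4,\qquad|e_{n-2}'|\le\rho/4+\mathcal O(\theta\rho)\le\rho/2,\\ |e_{i-1}'|\le|e_i|+u^{5/2}\qquad(2\le i\le n-2).\end{gathered}$$

For the slow bins, (14), (16) and (17) give

$$a_{i-1}'\le\psi(\ell_i)+\mathcal O(u^{7/2})\le\ell_{i-1}\quad(2\le i\le n-1),\qquad a_{n-1}'\le2\alpha Y+\mathcal O(1)\le\ell_{n-1}.$$

The new state therefore lies in $\mathcal B$. The update commutes with relabeling, so the argument repeats indefinitely. By (16), at every time some fast bin has value $\mathcal O(u^3)\le y^*/2$. Hence $\mathrm{KL}(x^*|x^{(k)})$ is bounded away from $0$ for every $x^{(0)}\in\mathcal B$. This proves (iii). ∎

## E. Proof of Theorem 7 and Corollary 8

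### E.1. Proving Theorem 7

Since $v_k=\frac\eta2\nabla U(x^{(k)})$ and $U$ is convex,

$$\mathrm{KL}(p|x^{(k+1)})-\mathrm{KL}(p|x^{(k)})=\delta_k-\langle x^{(k)}-p,v_k\rangle\le\delta_k-\frac\eta2\big(U_k-U(p)\big).$$

Summing, and using the monotonicity of $U_k$, we obtain

$$\frac{\eta k}2\big(U_k-U(p)\big)\le\mathrm{KL}(p|x^{(0)})+\sum_{j<k}\delta_j .$$

By Lemma 1, the last sum is $\mathcal O(\sqrt k)$, so $\lim_kU_k\le U(p)$ for every $p$. If $r<2$, the sum is at most $c\eta(U_0-U_k)$, and rearranging gives the stated bound. ∎

### E.2. Proving Corollary 8

In the variables $d_jx_j$, the model is (3) with $\eta=1$, $b_i=r_i$ and the symmetric kernel $K_{ij}=a_{ij}/d_j$. This kernel is congruent to $(d_ia_{ij})$. We use these variables from now on.

(i) If $K$ is positive definite, then $U$ is strongly convex. By Theorem 7, every positive orbit converges to the unique minimizer of $U$ on the nonnegative orthant.

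At a positive fixed point $x^*$, the Jacobian is $I-\operatorname{diag}(x^*)K$. If its spectral radius is below $1$, the eigenvalues of $\operatorname{diag}(x^*)^{1/2}K\operatorname{diag}(x^*)^{1/2}$ are positive. Then $K$ is positive definite, and $x^*$ is the minimizer because $\nabla U(x^*)=0$.

(ii) After discarding absent species, we may assume that the orbit is positive. By Lemma 1 it is bounded, and $\delta_k\to0$. Hence $x_i^{(k)}v_{k,i}\to0$ for each $i$. The steps therefore tend to $0$, and the limit set is a connected set of fixed points. If there are finitely many fixed points, the orbit converges.

Now suppose $\max_ir_i<2$. Put $z_k=\sqrt{x^{(k)}}$ coordinatewise, and let $P(z)=U(z_1^2,\dots,z_n^2)$, which is a polynomial. Let $G_k^2=\sum_ix_i^{(k)}v_{k,i}^2$. Since the $v_k$ are bounded, (3) and (4) give constants $C_1,C_2>0$ such that

$$\|\nabla P(z_k)\|=4G_k,\qquad\|z_{k+1}-z_k\|\le C_1G_k,\qquad P(z_k)-P(z_{k+1})\ge C_2G_k^2 .$$

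Absil et al. (2005, Theorem 3.2) show that a bounded sequence $z_k$ converges if, for some real-analytic $P$ and some $\sigma>0$,

$$P(z_k)-P(z_{k+1})\ge\sigma\|\nabla P(z_k)\|\,\|z_{k+1}-z_k\|,$$

and $P(z_{k+1})=P(z_k)$ implies $z_{k+1}=z_k$. Both conditions follow from the three relations above, so the orbit converges. Its limit is a fixed point by continuity. ∎
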